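# A Short Proof of the Accuracy Formula for In-Context Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) combines knowledge from pre-training with labeled examples in a prompt. For a Bayesian model of binary classification, He, Cui, Xu, Liu, Yamada, Tang and Xing express the accuracy on each class as a Gaussian probability, up to a remainder $O(\log k/k)$ and a chi-square tail, where $k$ is the number of examples. This paper gives a short, elementary proof of their theorem. The main observation is that the decision threshold controls both the curvature of the decision boundary and the imbalance between the classes. With this observation, the theorem reduces to bounding the probability that a Gaussian variable falls in one interval. The posterior means need only be bounded: they need not converge or stay apart. The proof also improves the remainder to the optimal order $O(1/k)$, uniformly over the label noise and the admissible label frequencies.

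## 1 Introduction

Large language models can perform a new task after seeing a few examples in the prompt, an ability known as in-context learning (ICL) [1]. Experiments show that the labels of these examples act in different ways. Their frequencies bias the prediction [2], whereas corrupting them sometimes has little effect [3].

Two lines of theory address such behavior. The first analyzes a specified attention architecture. For classification, it has produced results on generalization [4], training convergence [5], and multiclass prediction under label imbalance [6]. The second treats the pre-trained model as a Bayesian predictor [7, 8]. He et al. [9] follow the second line for a two-class Gaussian mixture. Their main theorem [9, Theorem 1] gives the accuracy on each class and underlies their analysis of contradicting knowledge, imbalance, and label noise.

The classifier in [9] is a predictive discriminant in the sense of Geisser [10]. Unequal class counts give unequal predictive variances, so its boundary is a sphere even when the classes have the same variance. The content of the theorem is that this sphere can be replaced by a hyperplane. Girard [11] gives general perturbation bounds for Gaussian discriminants, but these concern the excess risk and have constants that depend on the separation of the classes.

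The only proof of the accuracy formula that we know is the original one. It treats the quadratic part of the log-odds as an additive error and splits it by class. It then controls the pieces through a normal approximation for the counts, concentration of the posterior means around the noisy class centers, and chi-square tails for the test input. We ask: **Can the formula be obtained directly from the algebra of the decision rule?**

It can. We keep from [9] the comparison with a linear rule, and the standard principle that two close rules disagree only near the boundary (see also [12]). The new step is to measure the error *relative to the threshold* $m_k$ of the linear rule. The curvature and the threshold both come from the difference between the class counts, so the first is bounded by a small multiple of the second (**Lemma 1**). A one-dimensional Gaussian estimate then bounds the probability of disagreement by $O(1/k)$ (**Lemma 2**). This yields the formula for both classes at once (**Theorem 1**). Beyond basic properties of Gaussian vectors, the proof uses only Markov's inequality, and it assumes no result from [9].

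## 2 Accuracy Analysis with i.i.d. Examples

Section 2.1 describes the model, Section 2.2 states the two lemmas and the theorem, and Section 2.3 explains how the proof handles degenerate prompts.

### 2.1 Setups

A prompt consists of examples $(x_1,y_1),\dots,(x_k,y_k)\in\mathbb R^m\times\{-1,+1\}$ and a test input $x$. The next two assumptions are the setting of [9, Theorem 1].

**Assumption 1 (Pre-training).** In the pre-training model, the parameters $\theta_+\sim N(\theta_M,\sigma_M^2I)$, $\theta_-\sim N(-\theta_M,\sigma_M^2I)$ and $\pi\sim\mathrm{Beta}(1,1)$ are independent. Given them, labeled points are i.i.d., with $P(y=+1)=\pi$ and $x\mid y=\pm1\sim N(\theta_\pm,\sigma^2I)$. The prediction $\hat y_{ICL}(x)$ is the more probable label under this model, given the prompt. Ties are broken arbitrarily.

**Assumption 2 (Inference).** Fix $\theta_\pm\in\mathbb R^m$, $\pi\in(0,1)$ and $p_\pm\in[0,1]$.

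- The examples are i.i.d. with $P(y_i=+1)=\pi$. Given $y_i=\pm1$, the input $x_i$ comes from the cluster $N(\theta_\pm,\sigma^2I)$ with probability $p_\pm$, and from the cluster $N(\theta_\mp,\sigma^2I)$ otherwise.
- With the examples held fixed, the accuracy on class $\pm1$ is
$$P_\pm=P\big(\hat y_{ICL}(x)=\pm1\big),\qquad x\sim N(\theta^e_\pm,s_\pm^2I),\qquad s_\pm^2=\sigma^2+\sigma_{e\pm}^2 .$$

As in [9], the cluster means of the examples are held fixed when the accuracy is computed. Appendix A shows that this convention is necessary. The test law is the marginal law used in [9], obtained by averaging the class mean over $N(\theta^e_\pm,\sigma^2_{e\pm}I)$. To obtain the accuracy conditional on the realized cluster means, take $\theta^e_\pm=\theta_\pm$ and $\sigma_{e\pm}=0$.

### 2.2 ICL Decision and Its Accuracy

**Posterior quantities.** Let $n_\pm=\#(y_i=\pm1)$ and $\lambda=\sigma^2/\sigma_M^2$. The posterior means and predictive variances, derived in Section B.1, are
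$$\hat\theta_\pm=\frac{\pm\lambda\theta_M+\sum_{y_i=\pm1}x_i}{n_\pm+\lambda},\qquad v_\pm=\sigma^2+\frac{\sigma^2}{n_\pm+\lambda}.$$
Following [9], define
$$z_k=\log\frac{n_-+1}{n_++1},\qquad m_k=\sigma^2\Big(z_k-\frac m2\log\frac{v_-}{v_+}\Big).$$
We also write
$$\bar\theta=\frac{\hat\theta_++\hat\theta_-}{2},\qquad D=\|\hat\theta_+-\hat\theta_-\|,\qquad L(x)=(\hat\theta_+-\hat\theta_-)^\top(x-\bar\theta).$$
The linear rule $\hat y_{lin}$ predicts $+1$ exactly when $L(x)>m_k$.

**ICL decision.** The first lemma identifies ICL as the linear rule with a small relative change in its threshold.

**Lemma 1.** *Under Assumption 1, suppose $1\le n_+\le n_-$. Then $m_k\ge0$, and the posterior log-odds of $y=+1$ has the sign of $L(x)-m_k-\Delta(x)$, where*
$$|\Delta(x)|\le \frac{m_k\,w(x)}{n_+},\qquad w(x)=1+\frac{\|x-\hat\theta_+\|^2}{2\sigma^2}.\tag{1}$$
*Moreover,*
$$\frac1{n_+}\le\frac{4}{k}\,e^{m_k/\sigma^2}.\tag{2}$$

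The proof, in Section B.1, consists of completing a square and applying $\log a\ge1-1/a$.

**Lemma 2.** *Under Assumption 1, fix any examples with $n_\pm\ge\sqrt k$, $\|\hat\theta_\pm\|\le B$ and $D>0$. If $x\sim N(\mu,s^2I)$ with $\|\mu\|\le B$ and $s>0$, then*
$$P\big(\hat y_{ICL}(x)\ne\hat y_{lin}(x)\big)\le C/k,$$
*where $C$ depends only on $m,\sigma,s,B$.*

Section B.2 contains the proof. Its idea is that the hyperplane lies at distance $t=m_k/D$ from $\bar\theta$. By (1) and (2), the rules disagree on a layer of width about $te^{Ct}/k$ around it. The Gaussian density on that layer decays like $e^{-t^2/C}$, so the product is $O(1/k)$ whatever the value of $t$.

**ICL accuracy.** Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 1.** *Under Assumptions 1 and 2, suppose $\min(\pi,1-\pi)\ge2/\sqrt k$. With probability at least $1-(4m+2)e^{-\sqrt k/4}$ over the examples, $D>0$ and*
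$$P_+=1-\Phi\left(\frac{m_k-(\theta^e_+-\bar\theta)^\top(\hat\theta_+-\hat\theta_-)}{\sqrt{\sigma^2+\sigma_{e+}^2}\;\|\hat\theta_+-\hat\theta_-\|}\right)+O\Big(\frac1k\Big),$$
$$P_-=\Phi\left(\frac{m_k-(\theta^e_--\bar\theta)^\top(\hat\theta_+-\hat\theta_-)}{\sqrt{\sigma^2+\sigma_{e-}^2}\;\|\hat\theta_+-\hat\theta_-\|}\right)+O\Big(\frac1k\Big).$$
*The implied constant depends only on $m,\sigma,\sigma_{e\pm}$ and an upper bound $K$ for the norms of $\theta_M,\theta_\pm,\theta_\pm^e$. In particular, it is independent of $\pi$, $p_\pm$ and $\sigma_M$.*

The dominant terms are the exact accuracies of $\hat y_{lin}$. The proof, in Section B.3, therefore only has to check the hypotheses of Lemma 2.

**Remark 1 (Comparison with the original statement).** Theorem 1 contains [9, Theorem 1]. In the table, $c,c_k,c_x$ are the constants of [9], and $\xi=\pi k-c_k\sqrt k\log k$. For the negative class, replace $\pi$ by $1-\pi$.

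| | [9, Theorem 1] | Theorem 1 above |
|---|---|---|
| $\min(\pi,1-\pi)$ | $\gg\log k/\sqrt k$ | $\ge2/\sqrt k$ |
| Remainder | $O(c\log k/k)+O\big(P(\chi^2_m>\pi c\,\xi\log k)\big)$ | $O(1/k)$ |
| Failure probability | $\Phi\Big(\frac{-c_k\log k}{\sqrt{\pi(1-\pi)}}\Big)+e^{-c_x\xi\log^2k}+O(k^{-3/2})$ | $(4m+2)e^{-\sqrt k/4}=o(k^{-3/2})$ |

We have corrected two misprints in the displayed statement of [9]. It has $\hat\theta_--\hat\theta_+$ in the inner products, and it has $\sigma_{e+}$ in the formula for the negative class. The limiting accuracies $P^*_\pm$, given after the theorem in [9], agree with our version on both points.

### 2.3 Degenerate Demonstration Scenarios

The three scenarios studied in [9] require no separate arguments here.

**Contradicting knowledge.** The proof uses $\theta_M$ only through its norm and is uniform in $\lambda$. It thus covers both the regime $k\sigma_M^2\ll\sigma^2$, where pre-training dominates, and the regime $k\sigma_M^2\gg\sigma^2$, where the examples do.

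**Imbalanced examples.** As $\pi\to0$, the quadratic coefficient in the log-odds can have order $1/(\pi k)$, much larger than $1/k$. By (2), such imbalance forces a large threshold. This moves the boundary into the Gaussian tail and compensates for the larger coefficient.

**Label noise.** When $p_++p_-=1$, the two labels have the same input distribution, so $D$ tends to zero. The last step of the proof in [9] bounds a layer of width proportional to $\log k/(kD)$ and absorbs $1/D$ into the constant, so this case would need a further argument there. In Lemma 2, the factor $1/D$ occurs only through $t$, and the estimate holds for all $t$.

## 3 Conclusion

The accuracy formula of He et al. follows from two inequalities for the decision threshold and a one-dimensional Gaussian estimate. The argument needs no convergence of the posterior means, and it gives the optimal remainder uniformly over the label noise and the admissible label frequencies. We have not optimized the dependence on the dimension, which would matter if $m$ grew with $k$.

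---

Appendix A concerns the sharpness of Theorem 1 and is not used in its proof. Appendix B contains the complete proof.

## A Technical Discussion of the Remainder

**Proposition 1 (Lower bound).** *Take $m=1$, $\sigma=\sigma_M=\sigma_{e\pm}=1$, $\theta_M=\theta^e_\pm=0$, $\pi=1/3$, $p_\pm=3/4$, and*
$$\theta_\pm=h-r\pm\frac{\log2}{r},\qquad |h|\le\tfrac12,\quad 5\le r\le\log k .$$
*With probability $1-o(1)$, uniformly in $h$ and $r$, the accuracy $P_+$ exceeds its dominant term by at least $c_0r^3/k$, for an absolute constant $c_0>0$.*

*Proof.* By Chebyshev's inequality, with probability $1-o(1)$ the quantities
$$\frac{n_+}{k}-\frac13,\qquad \bar\theta-(h-r),\qquad \hat\theta_+-\hat\theta_--\frac{\log2}{r}$$
are all $O(k^{-1/3})$. Work on this event with $k$ large. Then $m_k=\log2+O(k^{-1/3})$ and $D\le1/r$. The linear rule predicts $+1$ exactly to the right of $x_0=\bar\theta+m_k/D=h+o(1)$.

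For $x\ge x_0-1$ we have $x-\hat\theta_+\ge r/2$, so formula (3) below gives
$$k\Delta(x)=\big(\tfrac32+o(1)\big)\log2-\big(\tfrac34+o(1)\big)(x-\hat\theta_+)^2\le-r^2/8 .$$
Since $L(x)-m_k=D(x-x_0)$, ICL predicts $+1$ for every $x>x_0-r^3/(8k)$. The additional interval lies in $[-2,2]$, where the test density is bounded below. ∎

Taking $r=5$ shows that the order $1/k$ is optimal.

The proposition also shows why the cluster means are held fixed. Suppose they were drawn independently from $N(0,1)$, and put $R=(\log k)^{2/5}$. The pairs $(\theta_+,\theta_-)$ with $|h|\le1/2$ and $R\le r\le2R$ form a set of area $(\log 2)/R$ within distance $O(R)$ of the origin. This set has probability $k^{-o(1)}$. On it, the remainder is at least $c_0(\log k)^{6/5}/k$ with probability $1-o(1)$. Hence, with a constant independent of the realized means, even the remainder $O(\log k/k)$ could not hold with probability $1-O(k^{-3/2})$.

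## B Proofs

### B.1 Proof of Lemma 1

Under Assumption 1, the prior and the likelihood both factor over $\pi,\theta_+,\theta_-$. The factor for $\pi$ is $\pi^{n_+}(1-\pi)^{n_-}$. For the means, completing the square gives
$$\lambda\|\theta\mp\theta_M\|^2+\sum_{y_i=\pm1}\|x_i-\theta\|^2=(n_\pm+\lambda)\|\theta-\hat\theta_\pm\|^2+\text{const}.$$
So the posteriors are independent, with $\pi\sim\mathrm{Beta}(n_++1,n_-+1)$ and $\theta_\pm\sim N\big(\hat\theta_\pm,\frac{\sigma^2}{n_\pm+\lambda}I\big)$. A new label therefore equals $\pm1$ with probability $(n_\pm+1)/(k+2)$, and its input then has law $N(\hat\theta_\pm,v_\pm I)$. By Bayes' rule, the log-odds is
$$\ell(x)=\frac{\|x-\hat\theta_-\|^2}{2v_-}-\frac{\|x-\hat\theta_+\|^2}{2v_+}-\frac{m_k}{\sigma^2}.$$
Since $\|x-\hat\theta_-\|^2=\|x-\hat\theta_+\|^2+2L(x)$, we have $v_-\ell(x)=L(x)-m_k-\Delta(x)$, where
$$\Delta(x)=\frac{m_k}{n_-+\lambda}-\Big(1-\frac{v_-}{v_+}\Big)\frac{\|x-\hat\theta_+\|^2}{2}.\tag{3}$$

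As $n_+\le n_-$, we have $v_-\le v_+$. Together with $\log a\ge1-1/a$, this gives
$$\frac{m_k}{\sigma^2}\ge z_k\ge\frac{n_--n_+}{n_-+1}\ge0 .$$
Also $(n_-+\lambda)(n_++\lambda+1)\ge n_-(n_++1)\ge n_+(n_-+1)$. Hence
$$0\le1-\frac{v_-}{v_+}=\frac{n_--n_+}{(n_-+\lambda)(n_++\lambda+1)}\le\frac{m_k}{\sigma^2n_+}.$$
Substituting this in (3) proves (1). Finally, $k\le2(n_-+1)=2(n_++1)e^{z_k}\le4n_+e^{m_k/\sigma^2}$, which is (2). ∎

### B.2 Proof of Lemma 2

Here $C$ denotes constants depending only on $m,\sigma,s,B$. Exchanging the names of the classes negates $\ell$, $L$ and $m_k$, so we may assume $n_+\le n_-$. Put
$$u=\frac{\hat\theta_+-\hat\theta_-}{D},\qquad T=\frac{L(x)}D=u^\top(x-\bar\theta),\qquad t=\frac{m_k}D\ge0,$$
and write $x-\hat\theta_+=(T-D/2)u+V$ with $V\perp u$. By isotropy, $V$ is independent of $T$, and $T\sim N(b,s^2)$ with $|b|\le2B$. We also have $D\le2B$, $\mathbb E\|V\|^2\le C$ and $\mathbb E\,w(x)^2\le C$.

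By (1), the two rules can disagree only if
$$|T-t|\le t\,w(x)/n_+ .\tag{4}$$
Markov's inequality gives $P(w(x)>n_+/2)\le C/n_+^2\le C/k$. If instead $w(x)\le n_+/2$, then (4) forces $t/2\le T\le3t/2$, and hence $w(x)\le C(1+t^2+\|V\|^2)$. It remains to bound the probability of
$$A=\big\{\,T\ge t/2,\ \ |T-t|\le Ct\,(1+t^2+\|V\|^2)/n_+\big\}.$$

For $a\ge t/2$ we have $(a-b)^2\ge a^2/2-b^2\ge t^2/8-4B^2$. So the density of $T$ on $[t/2,\infty)$ is at most $Ce^{-t^2/(16s^2)}$. Condition on $V$, multiply this bound by the length of the interval in $A$, and average over $V$. Then apply (2), with $m_k=Dt\le2Bt$:
$$P(A)\le\frac{C\,t(1+t^2)}{n_+}\,e^{-t^2/(16s^2)}\le\frac Ck\;t(1+t^2)\exp\Big(\frac{2Bt}{\sigma^2}-\frac{t^2}{16s^2}\Big).$$
The function of $t$ on the right is bounded on $[0,\infty)$, so $P(A)\le C/k$. ∎

### B.3 Proof of Theorem 1

Since $\pi\ge2/\sqrt k$, Markov's inequality gives
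$$P(n_+<\sqrt k)\le2^{\sqrt k}\,\mathbb E\,2^{-n_+}=2^{\sqrt k}(1-\pi/2)^k\le(2/e)^{\sqrt k}\le e^{-\sqrt k/4}.$$
The same bound holds for $n_-$.

Condition on the labels and on the cluster of every example, and suppose $n_\pm\ge\sqrt k$. Each $\hat\theta_\pm$ is then a convex combination of $\pm\theta_M,\theta_+,\theta_-$ plus a centered Gaussian vector. The $2m$ coordinates of these two Gaussian vectors are independent, with variances
$$\frac{\sigma^2n_\pm}{(n_\pm+\lambda)^2}\in\Big(0,\frac{\sigma^2}{\sqrt k}\Big].$$
Thus $D>0$ almost surely, and each coordinate exceeds $\sigma$ in absolute value with probability at most $2e^{-\sqrt k/2}$. By a union bound, the hypotheses of Lemma 2 hold with $B=K+\sigma\sqrt m$, outside an event of probability at most $(4m+2)e^{-\sqrt k/4}$.

Fix examples outside that event. For $x\sim N(\theta^e_\pm,s_\pm^2I)$, we have $L(x)\sim N\big(L(\theta^e_\pm),s_\pm^2D^2\big)$. The accuracies of $\hat y_{lin}$ on the two classes are therefore exactly
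$$1-\Phi\Big(\frac{m_k-L(\theta^e_+)}{s_+D}\Big)\qquad\text{and}\qquad\Phi\Big(\frac{m_k-L(\theta^e_-)}{s_-D}\Big).$$
By Lemma 2, these differ from $P_+$ and $P_-$, respectively, by at most $C/k$. ∎
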